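\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbI}{\mathbb{I}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Reg}{\mathfrak{R}}
\newcommand{\out}{\mathfrak{d}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\EW}{\mathrm{EW}}
\let\epsilon\varepsilon

\title{An Optimal Algorithm for Adversarial Bandits\\ without a Feedback Loop}
\author{Claude}
\date{Autonomous unpublished manuscript}

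\begin{document}
\maketitle

\begin{abstract}
The standard rate-optimal algorithms for adversarial bandits are trained on data that they collect themselves. We show that this feedback loop is unnecessary. We split the rounds at random into $M$ interleaved layers and let each layer learn only from the layers below it. With $k$ arms, $n$ rounds and total feedback delay $D$, the regret is $\cO((k\log k)^{1-\beta}n^{\beta}+\sqrt{D\log k})$, where $\beta=1/(2-2^{1-M})$. For every $M$ and all large $n$, the first term is optimal within a universal constant among all algorithms whose chains of dependent decisions have length at most $M$. A refined construction attains the unrestricted minimax rate $\cO(\sqrt{kn}+\sqrt{D\log k})$ of \citet{ZS20} with $(1+o(1))\log_2\log_2 n$ layers, and $\log_2\log_2(n/k)-\cO(1)$ layers are necessary. Adversarial losses therefore need no deeper adaptivity than stochastic losses, although they need polynomially many consecutive batches. The trade-off extends to linear and contextual bandits, and every finite partial monitoring game can be played at its minimax rate with $\cO(\log\log n)$ layers.
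\end{abstract}

\section{Introduction}

A bandit algorithm chooses an action, observes its loss, and uses the observation to choose the next action. Its last decision is the end of a chain of $n$ decisions, each of which determined the data available to the next. Such loops make deployed systems hard to analyze, because the data of a model depend on its own earlier errors \citep{SHG15}. The textbook way to cut the loop is to set aside random exploration rounds and learn from those alone. Chains then have length two, but the regret grows from order $\sqrt n$ to order $n^{2/3}$. We ask how long the chains have to be when the losses are adversarial.

Work on delays suggests that they must be very long. \citet{ZS20} proved a regret bound of $\cO(\sqrt{kn}+\sqrt{D\log k})$ for $k$ arms and total delay $D$. A delay of $k/\log k$ per round is thus free, and imposing it shortens the chains to $\cO(n\log(k)/k)$. Longer delays are costly. An adversary can hold the losses constant over each of $n/d$ batches, which forces regret $\Omega(\sqrt{dn\log k})$ under a uniform delay $d\le n/\log k$ \citep{CGMM16,ZS20}. For the same reason, an algorithm that works in $M$ consecutive batches suffers $\Omega(n/\sqrt M)$ \citep{EKMM21}. Stochastic losses are much easier. There, $M$ batches give regret of order $n^{\beta}$ up to logarithmic factors, where
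\begin{equation}\label{eq:beta}
\beta=\beta_M=\frac1{2-2^{1-M}}=\frac12+\frac1{2(2^M-1)}\,,
\end{equation}
so about $\log\log n$ batches suffice \citep{CDS13,PRCS16,GHRZ19}.

Delays and batches have two effects: they shorten the chains, and they make information stale. We separate the two by bounding only the length of the chains, which we call the \emph{depth} of the algorithm. It turns out that staleness accounts for the whole polynomial gap between the adversarial and the stochastic problem. Our contributions are as follows.
\begin{enumerate}
\item For every $M$ we give a simple algorithm of depth $M$ with regret $\cO((k\log N)^{1-\beta}n^\beta+\sqrt{D\log N})$. It applies to $N$ experts with losses that are linear in $k$ dimensions. This covers multi-armed bandits ($N=k$), contextual bandits and linear bandits.
\item We prove a lower bound for all algorithms of depth $M$, including those that choose their dependencies adaptively. For large $n$ it matches the first term within a constant that does not depend on $M$, $k$ or $N$.
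\item For multi-armed bandits we obtain the bound of \citet{ZS20}, including its refinement for unbalanced delays, at depth $(1+o(1))\log_2\log_2n$. No logarithmic factor is lost. For $k\le n^{0.99}$ this depth is optimal, including its leading constant.
\item We show that every finite partial monitoring game has a rate-optimal algorithm of depth $\lceil\log_2\log_2n\rceil+1$.
\end{enumerate}

\begin{table}[t]
\centering\small
\caption{Regret of $k$-armed bandits under limited adaptivity. (*) Stated without delays. (**) For $n\ge k(\log_2k)^{2^M}$; without the factor $\log k$ the bound holds for all $n\ge k$.}
\label{tbl:summary}
\smallskip
\begin{tabular}{llll}
\hline
Losses & Adaptivity & Regret & Reference\\
\hline
Stochastic & $M$ batches & $\tilde\Theta(n^\beta)$ for fixed $k$ (*) & \citet{GHRZ19}\\
\hline
Adversarial & $M$ batches & $\tilde\Theta(\sqrt{kn}+n/\sqrt M)$ (*) & \citet{EKMM21}\\
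 & depth $2$ & $\cO((k\log k)^{1/3}n^{2/3})$ (*) & Folklore\\
 & depth $\cO(n\log(k)/k)$ & $\cO(\sqrt{kn}+\sqrt{D\log k})$ & \citet{ZS20}\\
 & depth $M$ & $\cO((k\log k)^{1-\beta}n^\beta+\sqrt{D\log k})$ & Theorem~\ref{thm:upper}\\
 & depth $M$ & $\Omega((k\log k)^{1-\beta}n^\beta)$ (**) & Theorem~\ref{thm:lower}\\
 & depth $\sim\log_2\log_2n$ & $\cO(\sqrt{kn}+\sqrt{D\log k})$ & Theorem~\ref{thm:optimal}\\
\hline
\end{tabular}
\end{table}

Table~\ref{tbl:summary} places the results next to earlier bounds. Our algorithms reduce the bandit problem to prediction with expert advice from samples that the predictor does not control. Delays enter only through this subproblem, where they are handled as in the full information setting \citep{JGS16,GJ21}. \citet{RAR26} give a different reduction, from delayed to immediate feedback, for convex losses. \citet{GS24} study full information learning with a dependency graph that is given in advance. Our graph is chosen by the learner and is hidden from the adversary.

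Several ingredients are borrowed. The layer sizes follow the grid of the batched bandit literature, and the lower bound refines the argument of \citet{GHRZ19} for adaptive grids, which loses a factor $M^2$. \citet{GNP23} showed that an online learner fed by another policy can have regret governed by how well that policy covers the comparator. Our bonus is that of Exp3.P \citep{ACFS02}, our exploration follows \citet{BCK12}, and paying for variance with negative regret is the idea behind Corral \citep{ALNS17}. The refined construction uses asymmetric regret guarantees \citep{EKMW08}, the device of improving every expert by merging it with a baseline \citep{PZ23}, and tournaments with tower-like growth from best-arm identification \citep{AAAK17,AW20}.

Section~\ref{sec:problem} defines the game and the depth. Section~\ref{sec:algorithm} describes the algorithms, and Section~\ref{sec:main} states the results. Section~\ref{sec:analysis} contains the analysis, and Section~\ref{sec:discussion} lists what remains open. The remaining proofs are in the supplementary material.

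\section{Problem setting}
\label{sec:problem}

There are $N\ge2$ experts and a dimension $k\ge2$. Before the game, the environment fixes feature vectors $\phi_{t,i}\in\R^k$, parameters $\theta_t\in\R^k$ and integer delays $d_t\ge0$, such that the losses $\ell_{t,i}=\ip{\phi_{t,i},\theta_t}$ lie in $[0,1]$. In round $t=1,\dots,n$ the learner sees $\phi_{t,1},\dots,\phi_{t,N}$ and picks $A_t\in[N]$. The pair $(t,\ell_{t,A_t})$ arrives at the end of round $t+d_t$. We write $D=\sum_td_t$, let $i^*$ be an expert of smallest total loss, and define the regret
\[
\Reg_n=\E\Big[\sum_{t=1}^n\ell_{t,A_t}\Big]-\sum_{t=1}^n\ell_{t,i^*}\,.
\]
The \emph{multi-armed bandit} is the case $N=k$ and $\phi_{t,i}=\e_i$. In a contextual bandit, $\phi_{t,i}$ is the basis vector of the arm that policy $i$ recommends in round $t$. In a linear bandit, the $\phi_{t,i}$ are the actions.

To define depth, we view a learner as a random seed together with one program per round. The program of round $t$ has free access to the seed, the features seen so far and the arrival times of the feedback received so far. It may \emph{open} any round whose feedback has arrived, which reveals the loss suffered in that round. It may decide what to open next from what it has seen, and it finally outputs $A_t$. Nothing else is carried between rounds. Every algorithm can be written in this form, because a program can recompute any internal state.

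\begin{definition}
A round that opens nothing has depth $1$. The depth of any other round is one plus the largest depth of a round that it opens. A learner has \emph{depth $M$} if no round has depth greater than $M$, whatever the seed and the environment.
\end{definition}

A program that opens round $s$ can also recover $A_s$ by rerunning the program of round $s$, and this does not increase its depth. An algorithm with $M$ consecutive batches has depth $M$, even if it chooses the batch sizes adaptively.

\paragraph{Some technical definitions}
Logarithms without a base are natural, and $\log^*$ is the iterated logarithm. Let $O_t=\{s:s+d_s<t\}$ be the rounds observed before round $t$, and let $\out_t=t-1-|O_t|$ count the outstanding ones. Then $\sum_t\out_t\le D$, which is the only property of $D$ that our upper bounds use. The seed of our algorithms consists of independent variables $\omega_1,\dots,\omega_n$, where $\omega_t$ drives the random choices of round $t$. We write $\cG_t$ for the $\sigma$-field generated by $(\omega_s)_{s\in O_t}$.

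The upper and lower bounds use the same \emph{grid}. For $M\ge1$ and $0<\kappa\le n$, put
\[
r=(n/\kappa)^\beta,\qquad R=\kappa r=\kappa^{1-\beta}n^\beta,\qquad s_m=r^{2^{1-m}},\qquad T_m=\kappa r^2/s_m\qquad(0\le m\le M).
\]
Direct calculation gives $T_0=\kappa$, $T_1=R$, $T_M=n$ and, for $1\le m\le M$,
\begin{equation}\label{eq:grid}
\frac{T_m}{T_{m-1}}=s_m=\sqrt{s_{m-1}}\ge s_M=\Big(\frac n\kappa\Big)^{1/(2^M-1)},\qquad T_m\sqrt{\frac{\kappa}{T_{m-1}}}=R\,.
\end{equation}

\section{Algorithm}
\label{sec:algorithm}

Our building block is a delayed exponential weights learner $\EW(\pi,\eta)$ with prior $\pi$ and learning rate $\eta$. For each round $s$ it is fed a vector of loss estimates $\hat y_s$, a vector of variance bounds $v_s$ and a vector of bonuses $b_s$. In round $t$ it outputs the distribution
\[
q_{t,i}\ \propto\ \pi_i\exp\Big(-\eta\sum_{s\in O_t}(\hat y_{s,i}+\eta v_{s,i}-b_{s,i})\Big)\,.
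\]

Algorithm~\ref{alg:cascade} puts such learners in series. Each round draws an independent label $L_t$, with $\bbP(L_t=m)=\alpha_m$, and is played by layer $L_t$. Layer $m$ samples from $p^m_t=(1-\gamma_m)q_t^m+\gamma_m\xi_t$. Here $\xi_t$ is an optimal design: a distribution on $[N]$ such that the range of $V=\sum_j\xi_{t,j}\phi_{t,j}\phi_{t,j}^\top$ contains every $\phi_{t,i}$ and $\phi_{t,i}^\top V^+\phi_{t,i}\le k$ for all $i$ \citep{KW60}. We define
\[
V^m_t=\sum_{j}p^m_{t,j}\phi_{t,j}\phi_{t,j}^\top,\qquad
u^m_{t,i}=\phi_{t,i}^\top(V_t^m)^+\phi_{t,i},\qquad
\hat\ell^m_{t,i}=\frac{\bbI\{L_t=m\}}{\alpha_m}\,\phi_{t,i}^\top(V^m_t)^+\phi_{t,A_t}\,\ell_{t,A_t}\,.
\]
For multi-armed bandits, $\xi_t$ is uniform, $u^m_{t,i}=1/p^m_{t,i}$, and $\hat\ell^m_t$ is the usual importance-weighted estimator.

\begin{algorithm}[h]
\caption{Cascade of $M$ layers}
\label{alg:cascade}
\DontPrintSemicolon
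\KwIn{Layer probabilities $\alpha_m$, exploration rates $\gamma_m$, learning rates $\eta_m$}
\For{$t=1,\dots,n$}{
Let $q^1_t$ be uniform\;
For $m\ge2$, let $q^m_t$ be the output of $\EW(\text{uniform},\eta_m)$ fed with $\hat y_s=\hat\ell_s^{m-1}$, \ $v_s=u^{m-1}_s/\alpha_{m-1}$ \ and \ $b_s=\gamma_mu^m_s/k$\;
Draw $L_t\sim\alpha$ and play $A_t\sim p_t^{L_t}$\;
}
\end{algorithm}

By induction on $m$, computing $p^m_t$ requires opening only rounds with labels below $m$. The labels are part of the seed, so the algorithm has depth $M$. No layer ever sees a loss that it has suffered itself.

\subsection{Intuition behind the cascade}

Layer $m+1$ has no say in which experts are sampled for it. The penalty $\eta v_s$ makes its regret depend on the variance of the estimates for $i^*$ alone, that is, on $\sum_tu^m_{t,i^*}$. This sum can be large, because an adversary can make $i^*$ look bad for a long time, and layer $m$ then stops sampling it.

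The bonus of layer $m$ compensates for this. It favors the experts that the layer itself covers badly, and computing it requires none of the layer's own losses. It subtracts a multiple of the same sum $\sum_tu^m_{t,i^*}$ from the regret of layer $m$. Whenever a layer deprives its successor of data on $i^*$, it has therefore earned enough to pay for the damage.

\subsection{Tuning of the layers}
\label{sec:tuning}

\paragraph{Simple tuning}
We take the grid with $\kappa=k\log N$ and set
\begin{gather}
\alpha_m=4^{m-M}\,T_m/n\quad(m<M),\qquad \alpha_M=1-\sum_{m<M}\alpha_m\in[2/3,1]\,,\label{eq:alpha}\\
\gamma_m=\frac12\min\Big\{1,\frac{2^{M-m}s_m}{r}\Big\},\qquad
\eta_m=\min\Bigg\{\frac{\alpha_{m-1}^2\gamma_{m-1}}{k\alpha_m},\ \sqrt{\frac{\log N}{12(n+D)}}\Bigg\}\,.\notag
\end{gather}
The factors $4^{m-M}$ make the costs of the layers summable. If $n<2\kappa$ we play arbitrarily. Otherwise, before tuning, we replace $M$ by the largest $M'\le M$ with $(n/\kappa)^{1/(2^{M'}-1)}\ge2$, since more layers would not help.

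\paragraph{Advanced construction}
For multi-armed bandits the cascade stops at $\sqrt{kn\log k}$. To remove the logarithm we arrange the same building block in a network. We duplicate arms so that $k$ is a power of two, and write $Q=\sqrt{kn}+\sqrt{D\log k}$.

A \emph{policy} is a sequence $x=(x_t)$ of $\cG_t$-measurable distributions over the arms. We keep a list of policies, each with a fixed \emph{share} $p(x)$. In every round one entry is selected with probability equal to its share, and $A_t$ is drawn from it. Then
$\hat\ell_t(x)=\bbI\{x\text{ is selected}\}\,\ell_{t,A_t}/p(x)$
is an unbiased estimate of $\ip{x_t,\ell_t}$. New policies are mixtures $\sum_iq_{t,i}x^i_t$ of earlier entries, where $q_t$ is the output of $\EW$ with $b_t=0$. We use three operations.

\begin{itemize}
\item The \emph{merge} of $g\ge2$ policies of share $p$ uses the uniform prior, $\hat y_{t,i}=\hat\ell_t(x^i)$, $v_{t,i}=1/p$ and $\eta=\min\{p/2,\sqrt{\log(g)/(n/p+D)}\}$.

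\item A \emph{tournament} at rate $\alpha$ starts from $k$ policies of share $\alpha/k$. Let $G_0=1$ and $G_{l+1}=\min\{k,\,2^{\lceil G_l^{1/4}\rceil}G_l^2\}$. Level $l$ consists of $k/G_l$ policies of share $\alpha\sqrt{G_l}/k$. They are split into groups of size $G_{l+1}/G_l$, and the merges of the groups form level $l+1$. The single policy at the first level with $G_l=k$ is the \emph{champion}.

\item The \emph{guard} at rate $\alpha\le1/2$ of a policy $x^0$ against \emph{rivals} $x^1,\dots,x^g$ requires all their shares to be at least $\alpha/k$. It uses $\hat y_{t,i}=\hat\ell_t(x^i)-\hat\ell_t(x^0)$ and $\eta=\sqrt\alpha/Q$. It sets $\pi_0=1-\alpha$ and $v_{t,0}=0$, and it sets $\pi_i=\alpha/g$ and $v_{t,i}=2k/\alpha$ for $i\ge1$. If $\sqrt\alpha\,Q<2k$, the guard is instead a copy of $x^0$.
\end{itemize}

\begin{algorithm}[h]
\caption{Layered elimination for multi-armed bandits}
\label{alg:elim}
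\DontPrintSemicolon
Set $J=\lceil\log_2\log_2n\rceil$, \ $h_j=2^{(3/2)^j}$ \ and \ $a_j=2^{-2^j}h_j^{-12}$\;
Let the candidate $x^{J,i}$ be the policy that always plays arm $i$\;
\For{$j=J,J-1,\dots,1$}{
Give each of the $k$ candidates $x^{j,i}$ the share $a_j/k$\;
\leIf{$\log k\le h_j$}{let the rivals be these $k$ candidates}{run a tournament on them at rate $a_j$ and let its champion be the only rival}
Let $x^{j-1,i}$ be the guard of $x^{j,i}$ against the rivals at rate $a_j$, for each $i$\;
}
Give each $x^{0,i}$ the share $a_0/k$ and run a tournament on them at rate $a_0$\;
Add all the remaining probability to the share of its champion\;
\end{algorithm}

Algorithm~\ref{alg:elim} only describes the wiring. All of its policies run simultaneously throughout the game.

\section{Main results}
\label{sec:main}

We first determine the regret at each depth, then the depth needed for the optimal regret, and finally turn to general feedback.

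\subsection{The regret at depth $M$}

\begin{theorem}\label{thm:upper}
For every $M\ge1$, Algorithm~\ref{alg:cascade} with simple tuning has depth $M$ and satisfies
\[
\Reg_n\le300\,(k\log N)^{1-\beta}n^\beta+7\sqrt{D\log N}\,.
\]
\end{theorem}

\begin{proof}
If $n<2\kappa$, the bound exceeds $n$. Otherwise, suppose first that $M'=M$. Then $s_M\ge2$, so $s_m\le s_{m-1}/2$ and $\sum_{m=1}^Ms_m\le2r$. The tuning meets the conditions of Theorem~\ref{thm:general} in Section~\ref{sec:analysis}, and we bound the terms that appear there.

For all $m$ we have $\alpha_mn\le4^{m-M}T_m$. Hence $2\alpha_1n\le2R$, and $T_ms_m=rR$ gives
\[
3n\sum_m\alpha_m\gamma_m\le\tfrac32\sum_m2^{m-M}R\le3R\,.
\]
Next, $(\alpha_{m+1}/\alpha_m)^2\le16s_m$ and $1/\gamma_m\le2+2^{1+m-M}r/s_m$. Therefore
\[
\sum_{m=1}^{M-1}\frac{\kappa\,\alpha_{m+1}^2}{\alpha_m^2\gamma_m}\le32\kappa\sum_{m=1}^{M-1}(s_m+2^{m-M}r)\le96R\,.
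\]
We bound $1/\eta_m$ by the sum of the reciprocals of its two possible values and obtain
\[
\Reg_n\le101R+2\sqrt{12(n+D)\log N}\,.
\]
If $M'<M$, the same holds with $R$ computed from $M'$. In that case $(n/\kappa)^{1/(2^{M'+1}-1)}<2$, so \eqref{eq:beta} gives $R\le2^{3/2}\sqrt{\kappa n}$. The claim follows from $\sqrt{n\log N}\le\sqrt{\kappa n}\le\kappa^{1-\beta}n^\beta$.
\end{proof}

\begin{theorem}\label{thm:lower}
There is a universal constant $c_0>0$ such that the following holds for every $M\ge1$, every delay sequence and every learner of depth $M$.
\begin{enumerate}
\item[(a)] In the multi-armed bandit with $n\ge k$, some loss sequence forces
\[
\Reg_n\ge c_0\,(k\lambda)^{1-\beta}n^\beta,\qquad\text{where }\lambda=\min\{\log_2k,\ (n/k)^{2^{-M}}\}\ge1\,.
\]
\item[(b)] Let $N\ge k$ and $K=\lfloor\log N/\log k\rfloor$. If $\lfloor n/K\rfloor\ge k(\log_2k)^{2^M}$, then some contextual bandit instance forces $\Reg_n\ge\frac12c_0\,(k\log N)^{1-\beta}n^\beta$.
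\end{enumerate}
\end{theorem}

The proof is in Section~\ref{sec:lower}. The delay lower bound quoted in the introduction holds at every depth. For uniform delays $d\le n/\log k$ and $n\ge k(\log_2k)^{2^M}$, the minimax regret of multi-armed bandits at depth $M$ is therefore
\[
\Theta\big((k\log k)^{1-\beta}n^\beta+\sqrt{dn\log k}\big)\,,
\]
with universal constants. The exponents for $M=2,3,4$ are $2/3$, $4/7$ and $8/15$.

\subsection{The depth of optimal regret}

The factor $\log k$ is unavoidable at any fixed depth, but it disappears at depth about $\log_2\log_2n$.

\begin{theorem}\label{thm:optimal}
In the multi-armed bandit with $n\ge k$, Algorithm~\ref{alg:elim} satisfies
\[
\Reg_n=\cO\big(\sqrt{kn}+\sqrt{D\log k}\big)\,.
\]
Its depth is $(1+o(1))\log_2\log_2n$ as $n\to\infty$, uniformly in $k$. Conversely, for each constant $C$ and $n\ge2k$, a learner that guarantees $\Reg_n\le C\sqrt{kn}$ without delays needs depth $\log_2\log_2(n/k)-\cO_C(1)$.
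\end{theorem}

The proof is in Section~\ref{sec:refined}. So far the algorithms have been tuned with $n$ and $D$. Restarts that depend only on arrival times do not affect the depth, and neither does the skipping technique of \citet{ZS20}. We use it as an outer wrapper, as \citet{RAR26} do.

\begin{corollary}\label{cor:unknown}
Up to constant factors, the regret bounds of Theorems~\ref{thm:upper} and~\ref{thm:optimal} can be achieved at the stated depths without knowledge of $n$ or of the delays. Moreover, $\sqrt{D\log N}$ can be replaced by
\[
\Gamma=\min_{S\subseteq[n]}\Big(|S|+\sqrt{\textstyle\sum_{t\notin S}d_t\,\log N}\Big)\,.
\]
\end{corollary}

\subsection{Intuition behind the elimination procedure}

With stochastic losses one explores all arms a little, discards the clearly bad ones, and explores the rest more. With adversarial losses no arm can be discarded for good. The guard does the next best thing. It follows an arm unless a rival is clearly ahead, so it loses almost nothing against that arm and is never much worse than the rivals. After one stage, \emph{all} $k$ candidates are fairly good, and one of them is still essentially optimal. The next stage can afford to sample them more often.

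A single merge of $k$ candidates would cost a factor $\sqrt{\log k}$. The tournament begins with small groups, for which this factor is constant. Later levels have fewer members and can sample each more often, which pays for larger groups.

\subsection{Finite games}

A finite partial monitoring game has $k$ actions, a finite set of outcomes, a loss $\ell(a,z)\in[0,1]$ and a signal $\Phi(a,z)$. The environment fixes $z_1,\dots,z_n$, and opening round $s$ reveals only $\Phi(A_s,z_s)$. We consider these games without delays. Their minimax regret is $0$, $\Theta(\sqrt n)$, $\Theta(n^{2/3})$ or $\Theta(n)$. Games of the second kind are \emph{locally observable}, and games of the third kind are \emph{globally observable} \citep{BFPRS14,LS20}.

\begin{theorem}\label{thm:games}
In a locally observable game, depth $M$ suffices for regret $\cO(n^{\beta_M})$. In a globally observable game, depth $2$ suffices for regret $\cO(n^{2/3})$. The constants depend only on the game. Consequently, every finite game can be played at its minimax rate with depth $\lceil\log_2\log_2n\rceil+1$, for $n\ge4$.
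\end{theorem}

The second statement is the familiar guarantee of forced exploration, and the first is the new one. The proof is in Appendix~\ref{app:games}.

\section{Analysis of layered algorithms}
\label{sec:analysis}

We begin with a bound for a general tuning of the cascade.

\begin{theorem}\label{thm:general}
Suppose that $0<\alpha_1\le\dots\le\alpha_M$, $0<\gamma_m\le1/2$ and $0<\eta_m\le\alpha_{m-1}^2\gamma_{m-1}/(k\alpha_m)$. Then Algorithm~\ref{alg:cascade} satisfies
\[
\Reg_n\le2\alpha_1n+\sum_{m=2}^M\alpha_m\Big(3\gamma_mn+\frac{\log N}{\eta_m}+12\eta_m(n+D)\Big)\,.
\]
\end{theorem}

The proof relies on Lemmas~\ref{lem:ew} and~\ref{lem:design}, which are stated after it.

\begin{proof}
Let $\Reg^m=\E\sum_t(\ip{p^m_t,\ell_t}-\ell_{t,i^*})$. The label $L_t$ is independent of $\cG_t$, so $\Reg_n=\sum_m\alpha_m\Reg^m$. Define the total bonus of $i^*$ in layer $m$ by
\[
W_m=\frac{\gamma_m}k\,\E\sum_{t=1}^nu^m_{t,i^*}\,.
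\]
Lemma~\ref{lem:design} gives $0\le W_m\le n$. In particular, $\Reg^1\le n\le2n-W_1$.

Now let $m\ge2$. The assumptions give $\eta_m\le1/2$ and
\[
\frac{\eta_mk}{\alpha_{m-1}\gamma_{m-1}}\le\frac{\alpha_{m-1}}{\alpha_m}\le1\,.
\]
By Lemma~\ref{lem:design}, the learner of layer $m$ then meets the conditions of Lemma~\ref{lem:ew} with $y_t=\ell_t$, and its bonus satisfies $\ip{q^m_t,b_t}\le2\gamma_m$. Mixing in $\xi_t$ costs at most $\gamma_m$ per round. Hence
\[
\Reg^m\le3\gamma_mn+\frac{\log N}{\eta_m}+12\eta_m(n+D)+\frac{\alpha_{m-1}}{\alpha_m}W_{m-1}-W_m\,.
\]
We multiply by $\alpha_m$ and sum over all layers. The terms in $W$ telescope to $-\alpha_MW_M\le0$.
\end{proof}

\paragraph{Support lemmas for the proof of Theorem~\ref{thm:general}}
All lemmas are proved in Appendix~\ref{app:lemmas}. The first one is the only place where delays are analyzed. It charges the learner for the variance of the comparator alone, and its delay term contains no variance at all.

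\begin{lemma}\label{lem:ew}
Let $y_t,v_t,b_t$ be $\cG_t$-measurable, and let $\hat y_t$ be determined by $\cG_t$ and $\omega_t$. Suppose that $\eta\le1/2$ and that, for all $t$ and $i$,
\[
\E[\hat y_{t,i}\mid\cG_t]=y_{t,i}\in[-1,1],\quad \E[\hat y_{t,i}^2\mid\cG_t]\le v_{t,i}\le1/\eta,\quad|\hat y_{t,i}|\le1/\eta,\quad b_{t,i}\in[0,1]\,.
\]
Then $\EW(\pi,\eta)$ satisfies, for every $i$,
\[
\E\sum_t\big(\ip{q_t,y_t}-y_{t,i}\big)\le\frac{\log(1/\pi_i)}\eta+12\eta(n+D)+\E\sum_t\big(\eta v_{t,i}+\ip{q_t,b_t}-b_{t,i}\big)\,.
\]
\end{lemma}

The second lemma collects standard properties of the estimators.

\begin{lemma}\label{lem:design}
If $0<\gamma_m\le1/2$, then $u^m_{t,i}\le k/\gamma_m$, $\ip{q^m_t,u^m_t}\le2k$ and $|\hat\ell^m_{t,i}|\le k/(\alpha_m\gamma_m)$. Given $\cG_t$, the estimator $\hat\ell^m_{t,i}$ has mean $\ell_{t,i}$ and second moment at most $u^m_{t,i}/\alpha_m$.
\end{lemma}

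\subsection{Refined regret bound}
\label{sec:refined}

For a policy $x$, let $\rho(x)=\E\sum_t(\ip{x_t,\ell_t}-\ell_{t,i^*})$. The regret of Algorithm~\ref{alg:elim} is $\sum_xp(x)\rho(x)$. The next two lemmas are consequences of Lemma~\ref{lem:ew}.

\begin{lemma}\label{lem:tournament}
A tournament at rate $\alpha$ has $\cO(\log^*k)$ levels, and their total share, including level $0$, is at most $4\alpha$. If its policy $x'$ descends from the starting policy $x$, then $\rho(x')\le\rho(x)+\cO(Q/\sqrt\alpha)$.
\end{lemma}

\begin{lemma}\label{lem:guard}
The guard $x'$ of $x^0$ against $x^1,\dots,x^g$ at rate $\alpha$ satisfies
\[
\rho(x')\le\rho(x^0)+\cO(\sqrt\alpha\,Q)\qquad\text{and}\qquad\rho(x')\le\min_{i\ge1}\rho(x^i)+\cO\big(\log(g/\alpha)\,Q/\sqrt\alpha\big)\,.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:optimal}]
Let \emph{stage $j$} consist of the candidates $x^{j,i}$ and the tournament on them, if there is one. Its share is at most $4a_j$, not counting the final addition to the last champion. Since $\sum_j4a_j<1$, the algorithm is well defined. From $h_{j-1}=h_j^{2/3}$ we get
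\begin{equation}\label{eq:rates}
a_{j-1}/\sqrt{a_j}=h_j^{-2},\qquad\log(1/a_j)=\cO(2^j)=\cO(h_j),\qquad a_J\le1/n,\qquad a_0=2^{-13}\,.
\end{equation}

\emph{One candidate stays nearly optimal.} We have $\rho(x^{J,i^*})=0$ and $\sum_j\sqrt{a_j}=\cO(1)$. The first bound of Lemma~\ref{lem:guard} therefore gives $\rho(x^{j,i^*})\le\cO(Q)$ for all $j$. By Lemma~\ref{lem:tournament}, every stage $j\ge1$ has a rival with $\rho\le\cO(Q/\sqrt{a_j})$, and the last champion has $\rho\le\cO(Q)$.

\emph{All candidates improve.} The number $g$ of rivals in stage $j\ge1$ satisfies $\log g\le h_j$. The second bound of Lemma~\ref{lem:guard} gives
\[
\rho(x^{j-1,i})\le\cO(h_jQ/\sqrt{a_j})\qquad\text{for all }i\,.
\]
By Lemma~\ref{lem:tournament} and $a_{j-1}\ge a_j$, the same bound holds for every policy of stage $j-1$. By \eqref{eq:rates}, that stage contributes at most $4a_{j-1}\cdot\cO(h_jQ/\sqrt{a_j})=\cO(Q/h_j)$ to the regret, and these contributions sum to $\cO(Q)$. Stage $J$ contributes at most $4a_Jn\le4$. The remaining probability belongs to the last champion and contributes $\cO(Q)$.

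\emph{Depth.} A merge or guard is computed from the distributions of its inputs and from the rounds in which they were selected. Each operation thus adds at most one to the depth. A tournament is run only if $j=0$ or $(3/2)^j<\log_2\log k$. The depth is therefore at most $1+J+\cO(\log^*n\cdot\log\log\log n)$, as claimed.

\emph{Converse.} By Theorem~\ref{thm:lower}(a) and \eqref{eq:beta}, regret $C\sqrt{kn}$ at depth $M$ requires $(n/k)^{2^{-M-1}}\le C/c_0$. Taking logarithms twice finishes the proof.
\end{proof}

\subsection{Lower bound}
\label{sec:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
A learner can simulate any fixed delay sequence, so we may assume that there are no delays.

(a) Use the grid with $\kappa=k\lambda\le n$. Since $n/\kappa\ge\lambda^{2^M-1}$, \eqref{eq:grid} gives $s_m\ge\lambda$ for all $m$. Put $U_m=8^{M-m}T_m$. Under $\bbP_0$ all losses are independent Bernoulli variables with mean $1/2$. Under $\bbP_i$ the mean of arm $i$ is lowered to $1/2-\epsilon$, for an $\epsilon$ chosen below.

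\emph{Revealing the game by depth.} Let $S_m$ be the set of rounds of depth at most $m$, so that $S_m=\varnothing$ for $m\le0$. Let $\cH_m$ be generated by the seed, $S_m$ and the losses suffered in $S_m$. A round lies in $S_{m+1}$ exactly if its program stops after opening only rounds of $S_m$. Hence $S_{m+1}$ and the actions played in it are $\cH_m$-measurable. We may thus reveal the suffered losses in order of depth, breaking ties by time. Each step queries a new row of the loss table, at a position determined by the seed and the earlier steps.

Let $E_m\in\cH_{m-1}$ be the event that $m$ is the first index with $|S_m|\ge U_m$. Since $|S_M|=n=U_M$, the events $E_1,\dots,E_M$ cover the whole space. So there is an $m$ with $\bbP_0(E_m)\ge\delta:=2^{m-M-1}$. We fix this $m$ and set
\[
\epsilon^2=c\,\delta\kappa/U_{m-1}\le c\,,\qquad c=1/5000\,.
\]
Let $\Lambda_i$ be the likelihood ratio of $\bbP_i$ to $\bbP_0$ on $\cH_{m-1}$. It is a product of factors $1\pm2\epsilon$, one for each pull of arm $i$ in $S_{m-1}$. Write $\Lambda_i=\Lambda_i'\Lambda_i''$, where $\Lambda_i'$ collects the pulls in $S_{m-2}$. The event $F=\{|S_j|<U_j\text{ for }1\le j<m\}$ lies in $\cH_{m-2}$ and contains $E_m$. We claim that
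\begin{equation}\label{eq:spread}
\bbP_0\Big(F\cap\Big\{\sum_i\Lambda_i-\max_i\Lambda_i<\frac k{24}\Big\}\Big)\le\frac\delta2\,.
\end{equation}

\emph{The early layers say little about most arms.} If $m\le2$, then $\Lambda_i'=1$. Otherwise let $\bar\Lambda_i$ be the part of $\Lambda_i'$ that comes from the first $\lfloor U_{m-2}\rfloor$ queries overall. Then $\E_0\bar\Lambda_i=1$, and $\bar\Lambda_i=\Lambda'_i$ on $F$. One pull contributes $-\frac12\log(1-4\epsilon^2)\le3\epsilon^2$ to the relative entropy. Since $U_{m-2}/U_{m-1}=8/s_{m-1}\le8/\lambda$,
\[
\sum_i\E_0[\bar\Lambda_i-1-\log\bar\Lambda_i]\le3\epsilon^2U_{m-2}\le24c\delta k\,.
\]
The function $x-1-\log x$ is nonnegative, and it is at least $1/6$ for $x\le1/2$. By Markov's inequality, fewer than $k/4$ arms have $\bar\Lambda_i<1/2$, except with probability $576c\delta$.

\emph{The last layer cannot single out one arm.} On $F$, fewer than $k/4$ arms are pulled more than $4U_{m-1}/k$ times in $S_{m-1}$. So on $F$, outside the exceptional event above, more than $k/2$ arms have both $\Lambda_i'\ge1/2$ and at most $4U_{m-1}/k$ pulls. This set of arms is $\cH_{m-2}$-measurable and has at least two elements. We split it into two parts of size at least $k/6$ each. Under $\bbP_0$ and given $\cH_{m-2}$, the variables $\Lambda_i''$ of these arms are independent. They have mean $1$ and variance at most
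\[
(1+4\epsilon^2)^{4U_{m-1}/k}-1\le e^{16c\delta\lambda}-1\le16c\delta\lambda e^{16c\lambda}\le32c\delta k\,,
\]
where we used $\lambda\le2\sqrt k$ and $e^{16c\lambda}\le\sqrt k$. By Chebyshev's inequality, the sum of $\Lambda_i''$ over a part is at least half the size of the part, except with probability $768c\delta$. If this holds for both parts, then the sum of $\Lambda_i$ over each part is at least $k/24$. Removing a largest $\Lambda_i$ leaves one part intact. Since $(576+2\cdot768)c\le1/2$, this proves \eqref{eq:spread}.

\emph{The regret.} The expected regret under $\bbP_i$, averaged over $i$, is at least
\[
\frac\epsilon k\sum_i\E_i\Big[\bbI\{E_m\}\sum_{t\in S_m}\bbI\{A_t\ne i\}\Big]
=\frac\epsilon k\,\E_0\Big[\bbI\{E_m\}\sum_{t\in S_m}\sum_{i\ne A_t}\Lambda_i\Big]\ge\frac{\epsilon\delta U_m}{48}\,.
\]
Finally, $\delta^{3/2}=8^{-(M-m+1)/2}$ and \eqref{eq:grid} give $\epsilon\delta U_m=\sqrt c\,R/8$. So some table of losses in $\{0,1\}$ forces regret $c_0R$, with $c_0=\sqrt c/384$.

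(b) Let $n'=\lfloor n/K\rfloor$. There are finitely many binary loss tables with $n'$ rows, and deterministic learners have finitely many behaviors on them. A mixture of learners of depth $M$ has depth $M$. By (a) and the minimax theorem, a single distribution over tables forces expected regret $c_0(k\log_2k)^{1-\beta}(n')^\beta$ on every learner of depth $M$.

We play $K$ independent copies of this distribution in consecutive blocks, with zero losses in any leftover rounds. There is one expert for each of the $k^K\le N$ ways of choosing an arm per block, and any further experts are duplicates. Within a block, the earlier blocks can be treated as part of the seed, which does not increase the depth. The regrets of the blocks add up. The claim follows from $K\log_2k\ge\frac12\log N$ and $Kn'\ge n/2$.
\end{proof}

\section{Discussion}
\label{sec:discussion}

We have shown that adversarial bandits can be played optimally by a pipeline of about $\log_2\log_2n$ layers in which nothing learns from its own actions, and we have determined the price of using fewer layers. The costs of limited depth and of delay add up. An adversarial environment requires fresh information, and our layers do update in every round. It does not require long chains of adaptive decisions.

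For multi-armed bandits, our bounds match within constants when $n\ge k(\log_2k)^{2^M}$ and when $M$ is at least the depth of Algorithm~\ref{alg:elim}. For the depths in between they may differ by a factor of up to $\sqrt{\log k}$. We expect iterated logarithms of $k$ to appear in the exact answer there.

Theorem~\ref{thm:games} is not constructive, and its constants depend on the game. It would be interesting to know which large action spaces admit small depth without a loss in the dependence on dimension. Linear losses do, by Theorem~\ref{thm:upper}. For convex losses, the lower bound of \citet{Nem94} for parallel optimization suggests that the depth must grow with the dimension. We also do not know what depth is needed for best-of-both-worlds guarantees such as those of \citet{MZS22}.

\appendix
\section{Supplementary material}

\subsection{Proofs of the support lemmas}
\label{app:lemmas}

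\begin{proof}[Proof of Lemma~\ref{lem:ew}]
Write $c_t=\hat y_t+\eta v_t-b_t$ and $w_t=y_t-b_t$. The coordinates of $w_t$ lie in $[-2,1]$. Using $e^x\le1+x+x^2$ for $x\le1$ in the first and last steps,
\begin{equation}\label{eq:mgf}
\E[e^{-\eta c_{t,j}}\mid\cG_t]\le(1-\eta y_{t,j}+\eta^2v_{t,j})\,e^{-\eta^2v_{t,j}+\eta b_{t,j}}\le e^{-\eta w_{t,j}}\le1-\eta w_{t,j}+4\eta^2\,.
\end{equation}
The same holds if we also condition on any of the variables $\omega_s$ with $s\ne t$.

\emph{Without delays.} Let $Z_t=\sum_j\pi_j\exp(-\eta\sum_{s<t}c_{s,j})$, and let $\tilde q_t$ be the corresponding normalized weights. By \eqref{eq:mgf} and $\log x\le x-1$,
\[
\E\log(Z_{t+1}/Z_t)\le-\eta\,\E\ip{\tilde q_t,w_t}+4\eta^2\,.
\]
We have $Z_1=1$ and $\log Z_{n+1}\ge\log\pi_i-\eta\sum_tc_{t,i}$. Summing over $t$ gives
\begin{equation}\label{eq:undelayed}
\E\sum_t\ip{\tilde q_t,w_t}\le\frac{\log(1/\pi_i)}\eta+4\eta n+\E\sum_t(w_{t,i}+\eta v_{t,i})\,.
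\end{equation}

\emph{The effect of delays.} Fix $t$ and let $X_j=\eta\sum_{s<t,\,s\notin O_t}c_{s,j}$, so that $\tilde q_{t,j}=q_{t,j}e^{-X_j}/\sum_lq_{t,l}e^{-X_l}$. For $s<t$ we have $O_s\subseteq O_t$. Given $\cG_t$, each of the $\out_t$ outstanding vectors $c_s$ is therefore a function of its own $\omega_s$, and these vectors are independent. Hence $\E[X_j\mid\cG_t]\le2\eta\out_t$ and, by \eqref{eq:mgf}, $\E[e^{-X_l}\mid\cG_t]\le e^{2\eta\out_t}$. Two applications of Jensen's inequality give
\[
\E[\tilde q_{t,j}\mid\cG_t]\ge q_{t,j}\exp\Big(-\E[X_j\mid\cG_t]-\log\sum_lq_{t,l}\E[e^{-X_l}\mid\cG_t]\Big)\ge(1-4\eta\out_t)\,q_{t,j}\,.
\]
So $q_t$ and $\E[\tilde q_t\mid\cG_t]$ are within total variation distance $4\eta\out_t$. The vector $w_t$ is $\cG_t$-measurable and its coordinates lie in an interval of length $3$. Thus $\E\ip{q_t-\tilde q_t,w_t}\le12\eta\out_t$. We sum over $t$ and add \eqref{eq:undelayed}.
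\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:design}]
We drop the indices $t$ and $m$ and work in the span of the features, where $V$ is invertible. Since $V\succeq\gamma\sum_j\xi_j\phi_j\phi_j^\top$, we have $u_i\le k/\gamma$. By Cauchy--Schwarz, $|\phi_i^\top V^{-1}\phi_j|\le\sqrt{u_iu_j}\le k/\gamma$, which bounds the estimator. Since $q\le2p$, we have $\ip{q,u}\le2\operatorname{tr}(V^{-1}V)\le2k$. The conditional mean of $\hat\ell_i$ is $\phi_i^\top V^{-1}V\theta=\ell_i$. Its conditional second moment is at most $\alpha^{-1}\phi_i^\top V^{-1}VV^{-1}\phi_i=u_i/\alpha$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tournament}]
Consider one merge $x'$ of $x^1,\dots,x^g$. Lemma~\ref{lem:ew} applies with $y_{t,i}=\ip{x^i_t,\ell_t}$ and gives
\[
\rho(x')-\rho(x^i)\le\frac{\log g}\eta+13\eta(n/p+D)\le\frac{2\log g}p+14\sqrt{(n/p+D)\log g}\,.
\]
The left side is also at most $n$, and $\min\{n,2\log(g)/p\}\le2\sqrt{n\log(g)/p}$. So a merge loses at most $16\sqrt{(n/p+D)\log g}$ against each of its inputs.

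In the tournament, the groups of level $l$ have size $g_l=G_{l+1}/G_l$, and $\log g_l=\cO(G_l^{1/4})$. The loss at that level is therefore
\[
\cO\Big(G_l^{-1/8}\sqrt{kn/\alpha}+\sqrt{D\log G_{l+1}}\Big)\,.
\]
The $G_l$ are strictly increasing powers of two, so $G_l\ge2^l$. Hence the first terms sum to $\cO(\sqrt{kn/\alpha})$, and the total share is $\alpha\sum_lG_l^{-1/2}\le4\alpha$. Except at the last step, $\log G_{l+1}\ge2\log G_l$. Hence the second terms sum to $\cO(\sqrt{D\log k})$.

Finally, put $H_l=G_l^{1/8}$. Except at the last step, $H_{l+1}\ge2^{H_l^2/8}$, and this is at least $2^{H_l}$ once $l\ge24$. So there are $\cO(\log^*k)$ levels.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:guard}]
If $\sqrt\alpha\,Q<2k$, then $x'=x^0$ and $Q/\sqrt\alpha>Q^2/(2k)\ge n/2$, so both bounds are trivial. Otherwise $2k/\alpha\le1/\eta$. We have $|\hat y_{t,i}|\le k/\alpha$ and $\hat y_{t,0}=0$, and the second moment of $\hat y_{t,i}$ is at most $2k/\alpha$. So Lemma~\ref{lem:ew} applies with $y_{t,i}=\ip{x^i_t-x^0_t,\ell_t}$.

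Since $n+D=\cO(Q^2)$, the term $12\eta(n+D)$ is $\cO(\sqrt\alpha\,Q)$. For the comparator $0$ there is no variance term, and $\log(1/\pi_0)/\eta\le2\sqrt\alpha\,Q$. For a comparator $i\ge1$ we have $\log(1/\pi_i)/\eta=\log(g/\alpha)\,Q/\sqrt\alpha$, and the variance term is $2\eta kn/\alpha\le2Q/\sqrt\alpha$.
\end{proof}

\subsection{Unknown horizon and delays}

\begin{proof}[Proof of Corollary~\ref{cor:unknown}]
For Theorem~\ref{thm:upper} let $\kappa=k\log N$. For Theorem~\ref{thm:optimal} let $\kappa=k$ and $\beta=1/2$. We may assume that $n\ge\kappa$, since the bound is trivial otherwise.

We run phases with budgets $B=\kappa,2\kappa,4\kappa,\dots$ Each phase starts a fresh copy of the algorithm, tuned for
\[
n_B=\lfloor\kappa(B/\kappa)^{1/\beta}\rfloor\qquad\text{and}\qquad D_B=B^2/\log N\,.
\]
It ignores the feedback of earlier phases. Let $\tau=\lceil B/\log N\rceil\le2B/\log N$. If the feedback of round $t$ has not arrived by the end of round $t+\tau$, we report the loss $0$ in its place. This amounts to replacing $\theta_t$ by $0$ and $d_t$ by $\tau$. The phase ends just before its length would exceed $n_B$ or its sum of $\out_t$, computed with the shortened delays, would exceed $D_B$. The phases and the replaced rounds depend only on the delays. So the modified environment is oblivious, and the depth is unaffected.

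A replaced round adds $\tau$ to the sum of $\out_t$, so a phase has at most $D_B/\tau\le B$ of them. Each changes the regret by at most $1$. A phase shorter than $n_B$ can be padded with zero losses. The regret of a phase is therefore $\cO(B)$.

Let $S$ attain the minimum in $\Gamma$. If $B\ge4\Gamma$, the shortened delays sum to at most
\[
\tau|S|+\sum_{t\notin S}d_t\le\frac{B^2/2+B^2/16}{\log N}\le D_B\,.
\]
If also $B\ge\kappa^{1-\beta}n^\beta$, then $n_B\ge n$ and the phase lasts until the end of the game. The budgets thus sum to $\cO(\kappa^{1-\beta}n^\beta+\Gamma)$. Finally, $\Gamma\le n$ gives $n_B=\cO(n^2)$, which preserves the depth bound of Theorem~\ref{thm:optimal}.
\end{proof}

\subsection{Finite games}
\label{app:games}

For a distribution $\nu$ over outcomes, write $\ell(a,\nu)=\E_{z\sim\nu}\ell(a,z)$. We use the following known structure \citep[see][Chapter~37]{LS20}.

\begin{fact}[\citealp{LS19}]\label{fact:pm}
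In a globally observable game there are a constant $C\ge1$ and a set $\Pi\subseteq[k]$ with the following property. For every $\nu$ there is a minimizer $\hat a_\nu\in\Pi$ of $\ell(\cdot,\nu)$ such that, for every $a\in\Pi$, some function $f$ with $|f|\le C$ satisfies
\[
\ell(a,z)-\ell(\hat a_\nu,z)=\sum_{j=1}^kf(j,\Phi(j,z))\qquad\text{for all }z\,.
\]
In a locally observable game, one can also require that $f(j,\cdot)=0$ whenever $\ell(j,\nu)>\ell(a,\nu)$.
\end{fact}

Here $\Pi$ consists of the Pareto optimal actions with duplicates removed. Its neighborhood graph has a spanning tree along which $\ell(\cdot,\nu)$ does not increase toward the root $\hat a_\nu$. The function $f$ is the sum of the estimators of the edges on the path from $a$ to the root. Under local observability, the estimator of an edge uses only actions whose loss vectors are convex combinations of those of its endpoints.

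The proof below combines the information-theoretic method \citep{RV16,LS19} with inverse gap weighting \citep{AL99}. The induction over layers is modeled on the induction over epochs of \citet{SX22}.

\begin{proof}[Proof of Theorem~\ref{thm:games}]
There are finitely many outcome sequences and finitely many behaviors of deterministic learners. Mixtures preserve depth. By the minimax theorem, it suffices to bound the expected regret under an arbitrary known prior on $(z_1,\dots,z_n)$. Let $a^*\in\Pi$ be an action of smallest total loss. Put $\kappa=4C^2k^2\log k$. We may assume that $k\ge2$ and $\kappa\le n$. Take $\alpha_m$ from \eqref{eq:alpha}, and set $\epsilon_0=1$ and $\epsilon_m=\sqrt{\kappa/(n\alpha_m)}$.

\emph{The learner.} Draw independent labels $L_t\sim\alpha$. For $m\ge0$, let $\cF^m_t$ be generated by the labels before round $t$ and by the actions and signals of those earlier rounds whose label is at most $m$. Let $\nu^m_t$ be the law of $z_t$ given $\cF^m_t$, and define
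\[
\hat a^m_t=\hat a_{\nu^m_t},\qquad\Delta^m_t(j)=\ell(j,\nu^m_t)-\ell(\hat a^m_t,\nu^m_t)\,.
\]
A round with label $m$ plays each $j\ne\hat a_t^{m-1}$ with probability
\[
p^m_{t,j}=\frac1{k\,(1+\Delta^{m-1}_t(j)/\epsilon_{m-1})}\,,
\]
and it plays $\hat a^{m-1}_t$ with the remaining probability, which is at least $1/k$. This learner has depth $M$. Let
\[
\rho_m=\E\sum_t\big(\ell(\hat a^m_t,z_t)-\ell(a^*,z_t)\big),\qquad Y_m=\E\sum_t\Delta^m_t(a^*)\ge0\,.
\]
Since $\cF_t^{m-1}\subseteq\cF_t^m$, we have $\rho_m\le\rho_{m-1}$. Since $\sum_jp^m_{t,j}\Delta^{m-1}_t(j)\le\epsilon_{m-1}$, the regret is at most $\sum_m\alpha_m(\rho_{m-1}+n\epsilon_{m-1})$.

\emph{The induction.} We claim that for each $m<M$, either $\rho_m\le0$ or $\rho_m+Y_m\le n\epsilon_m$. Let $\nu^*_t$ be the law of $z_t$ given $\cF^m_t$ and $a^*$. Then
\begin{equation}\label{eq:hidden}
\rho_m+Y_m=\E\sum_t\big(\ell(a^*,\nu^m_t)-\ell(a^*,\nu^*_t)\big)\le n\,,
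\end{equation}
which settles $m=0$. Let $m\ge1$. If $\rho_{m-1}\le0$, then $\rho_m\le0$. So we may assume that $Y_{m-1}\le n\epsilon_{m-1}$.

The action $\hat a^{m-1}_t$ is $\cF^m_t$-measurable, so $\E[\ell(\hat a_t^{m-1},\nu_t^m)-\ell(\hat a_t^{m-1},\nu_t^*)]=0$. We subtract this from each term of \eqref{eq:hidden} and apply Fact~\ref{fact:pm} with $\nu=\nu_t^{m-1}$ and $a=a^*$. Let $\delta_{t,j}$ be the total variation distance between the laws of $\Phi(j,z)$ under $\nu_t^m$ and $\nu_t^*$. Let $I_t=\{j:\Delta_t^{m-1}(j)\le\Delta^{m-1}_t(a^*)\}$. In a locally observable game we obtain
\[
\rho_m+Y_m\le2C\,\E\sum_t\sum_{j\in I_t}\delta_{t,j}\le2C\Big(\E\sum_t\sum_{j\in I_t}\frac1{p^m_{t,j}}\Big)^{1/2}\Big(\E\sum_t\sum_jp^m_{t,j}\delta_{t,j}^2\Big)^{1/2}.
\]
The first expectation on the right is at most $k^2(n+Y_{m-1}/\epsilon_{m-1})\le2k^2n$.

For the second, note that given $\cF^m_t$, the event $\{L_t=m,\,A_t=j\}$ has probability $\alpha_mp^m_{t,j}$ and is independent of $(a^*,z_t)$. By Pinsker's inequality, the mutual information between $a^*$ and $\cF^m_{t+1}$ given $\cF^m_t$ is at least $2\alpha_m\E\sum_jp^m_{t,j}\delta_{t,j}^2$. By the chain rule these informations sum to at most $\log k$. Hence
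\[
\rho_m+Y_m\le2C\sqrt{2k^2n}\,\sqrt{\log(k)/(2\alpha_m)}=n\epsilon_m\,,
\]
which proves the claim.

\emph{Conclusion.} In both cases of the claim, $\rho_m\le n\epsilon_m$. By \eqref{eq:grid} and \eqref{eq:alpha}, the regret is at most
\[
2\alpha_1n+2\sum_{m=1}^{M-1}\alpha_{m+1}\sqrt{\kappa n/\alpha_m}\le2R+8\sum_{m=1}^{M-1}2^{m-M}R\le10\,\kappa^{1-\beta}n^\beta\,.
\]
For a globally observable game and $M=2$, only the step $m=1$ is needed. It remains valid with $I_t=[k]$, because $p^1_{t,j}\ge1/(2k)$ for all $j$.

For $M=\lceil\log_2\log_2n\rceil+1$ we have $n^\beta\le2\sqrt n$. In games with minimax regret $0$ or $\Theta(n)$, a constant action attains the minimax rate. This covers all four classes.
\end{proof}

\end{document}
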